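# When Security and Low Communication Force Differential Privacy in Distributed Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. found that a secure protocol built on Flajolet-Martin sketches gives differentially private cardinality estimates without adding noise. We show that this phenomenon needs no sketch. Take any protocol, with any data structure and any number of rounds, whose output distribution depends only on the cardinality $N$ of the union, and in which one data party exchanges at most $c$ bits. Let $0<\varepsilon\le1$ and $L=\ln(1/\delta)\ge1$. We prove that the output is $(\varepsilon,\delta)$-differentially private whenever $N$ is at least

$$N_0=O\Big(\min\Big\{\frac{c+L}{\varepsilon},\ (c+L)L+\frac{\sqrt{(c+L)L}}{\varepsilon}\Big\}\Big)$$

away from both $0$ and the size of the universe. For $8\le L\le c$ and $\delta\le(\varepsilon/15)^2$, this is the best universal threshold up to a factor $O(L)$, and up to a constant factor if $\varepsilon$ is constant or at most $1/\sqrt{cL}$. Under corresponding security and size conditions, the result extends to the view of a semi-honest data party and to correlated releases from a stream. We also determine exactly which additive statistics over finite alphabets enjoy such forced privacy.

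## 1 Introduction

Secure computation and differential privacy answer different concerns. A secure protocol reveals nothing beyond the value of a statistic. Differential privacy asks that the released information should hardly depend on any one person. An exact count satisfies the first requirement and violates the second, so a system that needs both usually adds noise inside a secure computation.

Hu et al. [1] found an exception in *Private Distributed Cardinality Estimation* (PDCE), where several data parties estimate the size of the union of their sets. They used Flajolet-Martin (FM) sketches to make their protocol scalable, and then observed that the estimation error already protects individuals in a large union. They asked how far this connection between sketches and privacy extends. Their analysis also leaves out corrupted data parties and correlated queries.

Similar results are now known for all hash-based, order-invariant cardinality sketches [4]. These proofs examine how one element changes the sketch. They say nothing about a protocol that interacts, samples adaptively, or compresses its input in a way nobody has yet considered. Could such a protocol be secure and cheap, and still expose an individual?

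For some statistics it could. One bit of communication reveals the parity of a Hamming distance. Releasing that bit is perfectly secure, since it is a function of the distance, but it changes whenever one input bit changes. We prove that cardinality admits no leak of this kind, or of any other kind, once the union and its complement are large.

**Contributions.** We call a protocol secure if the distribution of what it reveals depends only on the statistic being estimated. Its cost $c$ is the number of bits that one data party sends and receives. A security error $\eta$ adds $4\eta$ to $\delta$ in the privacy statements below.

- **Privacy is forced.** Every secure PDCE protocol of cost $c$ is $(\varepsilon,\delta)$-differentially private for $N_0\le N\le U-N_0$, where $U$ is the size of the universe (Theorem 2). We assume nothing about hashing, order invariance, rounds or accuracy. Theorem 7 gives the lower bound described in the abstract.

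- **Insiders and correlated queries.** A two-party protocol that is secure against a semi-honest data party is also private against that party, after a public random relabelling of the universe. This needs the party's own set, the remainder of the union, and the unused universe all to be large (Theorem 3). A secure streaming algorithm is private over any number of releases, with no composition loss, if every epoch brings $N_0$ new elements and $N_0$ elements stay unused (Theorem 4).

- **A criterion for other statistics.** For a statistic $\sum_i g(x_i,y_i)$ over finite alphabets, privacy away from the extreme values is forced exactly when one greatest common divisor, computed from $g$, equals $1$ (Theorem 5).

- **Sampling explains the noise.** On a window of cardinalities of constant relative width, and for sufficiently large sets and universe, the output of any secure protocol is within $3\delta+\eta$ of a post-processing of one count over $O((c+L)L)$ sampled bits (Theorem 6).

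Our constants are large. The results are asymptotic, and do not replace numerical analysis of a particular sketch.

## 2 Related Work

Privacy from the internal randomness of a sketch was shown for FM-type sketches in [1, 5, 6] and for min-hash in [7]. The closest general result is by Dickens, Thaler and Ting [4]. They treat hash-based, order-invariant sketches at cardinalities $\Omega(k/\varepsilon)$, where $k$ is at most the sketch size in bits. They obtain pure privacy after down-sampling, and approximate privacy without it. Our guarantee is approximate only, but it covers arbitrary interactive protocols and has square-root dependence on their cost for small $\varepsilon$. The attacks in [8] use sketches with known hash functions, which are not secure in our sense.

The requirement that an approximation reveal no more than the exact value is the *functional privacy* of Feigenbaum et al. [2]; see also [3]. It does not by itself imply differential privacy.

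Our proofs come from communication complexity. Lemma 2 is a variant of Razborov's corruption lemma for disjointness [9], at the sharp scale studied in [11, 12], and its proof uses the conditioning idea of [10]. The square-root bound is related to the Gap-Hamming lower bound [13]. Hadar et al. [14] and Girish et al. [15] proved square-root bounds for inputs with independent coordinates, where the count fluctuates by about $\sqrt N$. Rao and Yehudayoff [16] treated exact counts, with an additive smoothness bound. Differential privacy needs exact counts, a difference of one, and multiplicative control of rare events together.

Several tools are borrowed. We use Beckner's inequality [17] for imaginary noise. Chang et al. [18] used it to derive a bilinear level-two inequality, and the convexity step in Lemma 4 is a version of their argument. Shifting a correlation by shared randomness appears in [14], and low-degree approximation of acceptance probabilities in [19]. Lemma 6 is a standard type of estimate for symmetric polynomials [20]. Reading Bernstein coefficients as a sampling rule is the idea behind Bernoulli factories [21].

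## 3 Preliminaries

### 3.1 Protocols and Tests

There are at least two data parties, holding subsets of $[U]$, and any number of computation parties. A protocol has *cost* $c\ge1$ if one data party, Alice, always sends and receives at most $c$ bits in total. Input-independent setup, including keys and random hash functions, is free. We merge all other parties into one, Bob. To run the protocol on a pair $(A,B)$, we give $A$ to Alice, $B$ to one other data party, and empty sets to the rest.

The *observation* is a specified function of Bob's view in an honest execution. It may be the published estimate, or the view of some computation parties.

A *$c$-bit test* is a random family of at most $2^c$ disjoint rectangles $X\times Y$ of input pairs. It accepts a pair that lies in one of the rectangles. Every event concerning the observation defines a $c$-bit test. Indeed, once all coins are fixed, each transcript determines a rectangle, and within that rectangle the event depends only on Bob's input. Tests are closed under mixtures and under local transformations of the inputs with shared randomness.

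### 3.2 Secure Approximation

**Definition 1.** *A protocol is $\eta$-secure for a statistic $f$ if every event concerning the observation has probabilities within $\eta$ of each other on any two inputs with the same value of $f$.*

This holds if the observation can be simulated from the value of $f$ within statistical distance $\eta/2$. With random hash functions, the estimate of [1] is $0$-secure. The same estimate can be produced by sending Alice's $m$ sketches of $w$ bits to Bob, so we may take $c=mw$ and ignore the cryptographic overhead.

Our privacy proofs treat one event at a time. If security holds only for efficiently decidable events, they give privacy for those events.

### 3.3 Differential Privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 2.** *A protocol is $(\varepsilon,\delta)$-differentially private on a set of inputs if neighbouring inputs in that set give $(\varepsilon,\delta)$-close observations.*

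For PDCE, neighbours differ only in which parties hold one particular element. Throughout, $0<\varepsilon\le1$, $L\ge1$, and

$$\delta=e^{-L},\qquad \Gamma=c+L,\qquad \sigma=\sqrt{\Gamma L},$$

$$M_0=M_0(c,\varepsilon,\delta)=\Big\lceil10^8\min\Big\{\frac\Gamma\varepsilon,\ \sigma^2+\frac\sigma\varepsilon\Big\}\Big\rceil,\qquad N_0=3M_0+3.$$

### 3.4 Analytic Tools

For complex $\omega$, let $T_\omega$ act on functions on $\{\pm1\}^m$ by

$$T_\omega\varphi(x)=\mathbf E_y\Big[\varphi(y)\prod_i(1+\omega x_iy_i)\Big].$$

Beckner's inequality [17] states that for $1<q\le2$ and $\omega=\pm\mathrm i\sqrt{q-1}$, under the uniform measure,

$$\|T_\omega\varphi\|_{q/(q-1)}\le\|\varphi\|_q.\tag{1}$$

For a polynomial $P$ of degree at most $k$, define its *Bernstein coefficients* $P^{[k]}(j)$ by

$$P(\theta)=\sum_{j=0}^k\binom kj\theta^j(1-\theta)^{k-j}P^{[k]}(j).$$

Let $\mathrm{Hyp}(n,t,k)$ be the law of the number of ones in $k$ draws without replacement from $n$ bits containing $t$ ones. We use three facts.

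- **(B1)** If $P=(a\theta+b)^m$, then $P^{[k]}(j)=\mathbf E\prod_{i\le m}(az_i+b)$, where the $z_i$ are drawn without replacement from $k$ bits containing $j$ ones. This holds because the $z_i$ become independent when $j$ is binomial.
- **(B2)** For $n\ge k$, we have $P^{[n]}(t)=\mathbf E\,P^{[k]}(J)$ with $J\sim\mathrm{Hyp}(n,t,k)$. This follows from (B1) by linearity.
- **(B3)** Differentiating the definition gives $k\big(P^{[k]}(j+1)-P^{[k]}(j)\big)=(P')^{[k-1]}(j)$.

## 4 Analysis of Short Protocols

### 4.1 Intuition

Security lets us replace the real input by any input of the same cardinality. We choose inputs on which the set sizes stay fixed, so that the parties can notice a change in the union only by noticing a change in the intersection. This section shows that a short protocol, secure or not, can hardly do that.

We begin with strings over $\Sigma=\{0,1,2\}$. Three symbols are needed because binary strings have the parity leak described in the introduction. Let $\mu_1$ and $\mu_0$ be uniform on the equal and the unequal pairs in $\Sigma^2$, and put $\nu_\theta=\theta\mu_1+(1-\theta)\mu_0$.

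For a test on $\Sigma^n\times\Sigma^n$, let $F(t)$ be its acceptance probability on a uniform pair with exactly $t$ agreements. Let $G(\theta)$ be the expected $\nu_\theta^{\otimes n}$-mass of the accepted set. Then $G$ is a polynomial, defined also for complex $\theta$, and $F=G^{[n]}$.

An entropy argument shows that one new agreement cannot reduce $F$ much. For the square-root bound, we show that $G$ grows slowly in the imaginary direction. This controls its derivatives relative to its own value, which lets us pass back to exact counts.

### 4.2 A First Bound

For $s\in\Sigma$, write $\{a,b\}=\Sigma\setminus\{s\}$.

**Lemma 1.** *For $\alpha,\beta:\Sigma\to[0,\infty)$, let*

$$\Lambda=-\sum_s(\alpha_a-\alpha_b)(\beta_a-\beta_b),$$

$$Q=\sum_s\Big[\alpha_s\big(\sqrt{\beta_a}-\sqrt{\beta_b}\big)^2+\beta_s\big(\sqrt{\alpha_a}-\sqrt{\alpha_b}\big)^2\Big].$$

*Then $\Lambda\le96Q$.*

*Proof.* The claim is trivial if either function vanishes. By homogeneity, assume $\max\alpha=\max\beta=1$. Let $\alpha^*,\beta^*$ be the medians, and put $d_\alpha=1-\sqrt{\min\alpha}$ and $d_\beta=1-\sqrt{\min\beta}$. Then

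$$\Lambda\le3\qquad\text{and}\qquad\Lambda\le12d_\alpha d_\beta\le6(d_\alpha^2+d_\beta^2).$$

Two symbols $s$ have $\beta_s\ge\beta^*$, and their complementary pairs form a path through $\Sigma$. The squared differences of $\sqrt\alpha$ along this path sum to at least $d_\alpha^2/2$. Together with the symmetric statement, this gives

$$Q\ge(\beta^*d_\alpha^2+\alpha^*d_\beta^2)/2.$$

If both medians are at least $1/4$, then $Q\ge\Lambda/48$. If exactly one is smaller, say $\alpha^*$, then $d_\alpha>1/2$ and $Q\ge1/32\ge\Lambda/96$.

Suppose both medians are smaller than $1/4$. If $\alpha$ and $\beta$ have the same maximizer, then $\Lambda\le-2(3/4)^2+1/16<0$. Otherwise the term of $Q$ at the maximizer of $\beta$ is at least $1/4\ge\Lambda/12$. □

**Lemma 2.** *Every $c$-bit test with $F(0)>0$ satisfies*

$$F(0)-F(1)\le\frac{384}{n}F(0)\ln\frac{2^c}{F(0)}.$$

*Proof.* First consider one rectangle $X\times Y$. We sample each coordinate of $\mu_0^{\otimes n}$ as follows. Choose a uniform $w_i\in\{\text{Alice},\text{Bob}\}\times\Sigma$. Give the named party the named symbol, and give the other party a uniform different symbol.

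Given $w=(w_1,\dots,w_n)$, the input is uniform on a product of two-point sets. Let $r_w$ be the probability of the rectangle. Condition further on the rectangle, and let $\kappa_{w,i}$ be the relative entropy of coordinate $i$ with respect to the uniform law on its two points. Subadditivity of entropy gives $\sum_i\kappa_{w,i}\le\ln(1/r_w)$. Terms with $r_w=0$ are taken to be zero below.

Fix $i$ and $w_{-i}$. The remaining coordinates of $x$ and of $y$ are then independent. Let $\alpha_a$ be the probability that $x\in X$ when $x_i$ is set to $a$, and define $\beta_b$ likewise for $Y$. If $w_i=(\text{Alice},s)$, then $r_w=\alpha_s(\beta_a+\beta_b)/2$, and Pinsker's inequality gives

$$r_w\kappa_{w,i}\ge\frac{\alpha_s(\beta_a-\beta_b)^2}{4(\beta_a+\beta_b)}\ge\frac{\alpha_s}4\big(\sqrt{\beta_a}-\sqrt{\beta_b}\big)^2.$$

The case of Bob is symmetric, so $\mathbf E_{w_i}[r_w\kappa_{w,i}]\ge Q/24$.

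Changing the law of coordinate $i$ from $\mu_0$ to $\mu_1$ decreases the probability of the rectangle by

$$\frac16\sum_{a\ne b}\alpha_a\beta_b-\frac13\sum_a\alpha_a\beta_a=\frac\Lambda6\le384\,\mathbf E_{w_i}[r_w\kappa_{w,i}].$$

Average over $w_{-i}$ and a uniform $i$. For this rectangle, concavity gives

$$F(0)-F(1)\le\frac{384}n\mathbf E\Big[r_w\ln\frac1{r_w}\Big]\le\frac{384}nF(0)\ln\frac1{F(0)}.$$

For at most $2^c$ nonnegative numbers $p_R$ with sum $p$, we have $\sum_Rp_R\ln(1/p_R)\le p\ln(2^c/p)$. Summing over the rectangles and applying concavity to the random family completes the proof. □

### 4.3 Refining the Bound: Independent Coordinates

**Lemma 3.** *For a $c$-bit test, $\theta\in[1/4,3/4]$ with $G(\theta)>0$, and real $|s|\le1/4$,*

$$|G(\theta+\mathrm is)|\le G(\theta)\big(2^c/G(\theta)\big)^{16s^2}.$$

*Proof.* Assume $s\ne0$. For a two-element set $S\subset\Sigma$, let $\lambda_{S,\omega}$ give mass $(1+\omega)/4$ to each equal pair of $S^2$ and $(1-\omega)/4$ to each unequal pair. Averaging over the three sets $S$ gives $\nu_{(1+\omega)/2}$. Hence

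$$\nu_{\theta+\mathrm is}=\frac12\nu_{2\theta-1/2}+\frac16\sum_S\lambda_{S,4\mathrm is}.$$

The measure $\nu_{2\theta-1/2}$ is a probability mixture of point masses. Thus $\nu_{\theta+\mathrm is}^{\otimes n}$ is an average over a random choice $W$, which fixes some coordinates and assigns a set $S$ to each of the others. The law of $W$ does not depend on $s$.

Given $W$, a rectangle $R$ restricts to two indicator functions $\varphi,\varphi'$ on a Boolean cube. Its complex mass is $\mathbf E[\varphi\,T_{4\mathrm is}\varphi']$. Put $q=1+16s^2$. By Hölder's inequality and (1), this mass has modulus at most $(\mathbf E\varphi\,\mathbf E\varphi')^{1/q}$.

The average of $\mathbf E\varphi\,\mathbf E\varphi'$ over $W$ is $\nu_\theta^{\otimes n}(R)$. Jensen's inequality therefore gives

$$|\nu_{\theta+\mathrm is}^{\otimes n}(R)|\le\nu_\theta^{\otimes n}(R)^{1/q}.$$

Summing over the rectangles and averaging over the family, again by concavity, we get $|G(\theta+\mathrm is)|\le2^{c(1-1/q)}G(\theta)^{1/q}$. Finally, $1-1/q\le16s^2$. □

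Say that a test has *floor $\delta$* if it accepts every input with probability at least $\delta$. Any test can be given this property by accepting outright with probability $\delta$. This replaces $F$ by $\delta+(1-\delta)F$, and likewise for $G$.

**Lemma 4.** *For a $c$-bit test with floor $\delta$, real $\theta\in[0.4,0.6]$ and complex $|z|\le0.1$,*

$$|G(\theta+z)|\le G(\theta)\exp\big(21\sigma|z|+16\Gamma|z|^2\big).$$

*Proof.* For $u\in[1/4,3/4]$ and $|s|\le1/4$, Lemma 3 gives

$$|G(u+\mathrm is)|\le G(u)e^{16\Gamma s^2}.\tag{2}$$

Let $\psi=\ln G$, so that $-L\le\psi\le0$ on $[0,1]$. Since

$$\ln|G(u+\mathrm is)|=\psi(u)-s^2\psi''(u)/2+O(s^4),$$

inequality (2) implies $\psi''\ge-32\Gamma$ on $[1/4,3/4]$. Put $h=\sqrt{L/\Gamma}/20$. For $u\in[0.3,0.7]$,

$$0\ge\psi(u\pm h)\ge-L\pm h\psi'(u)-16\Gamma h^2.$$

Thus $|\psi'(u)|\le L/h+16\Gamma h\le21\sigma$. Use this bound to move from $\theta$ to $\theta+\mathrm{Re}\,z$, and then apply (2). □

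### 4.4 Refining the Bound: Exact Counts

To recover $F$ from $G$, we first discard the high-degree part. Put $\rho=(3\theta-1)/2$ and $D=\lceil40\Gamma\rceil$, and write

$$G=\sum_{l=0}^n\gamma_l\rho^l,\qquad\widetilde G=\sum_{l\le D}\gamma_l\rho^l,\qquad H=G-\widetilde G.$$

**Lemma 5.** *For a $c$-bit test, $\sum_l|\gamma_l|\le2^{c/2}$. Moreover, each of the following is at most $\delta/100$:*

- *$|H(\theta)|$, for complex $\theta$ with $|\rho|\le0.8$;*
- *$|H^{[n]}(t)|$, for $t\le0.6n$;*
- *$|(H')^{[n-1]}(t)|$, for $t\le0.6(n-1)$.*

*Proof.* Let $\chi(a)=e^{2\pi\mathrm ia/3}$. The density of $\nu_\theta$ relative to the uniform measure on $\Sigma^2$ is $1+\rho\big(\chi(a-b)+\chi(b-a)\big)$. Fourier expansion on $\mathbb Z_3^n$ gives

$$\nu_\theta^{\otimes n}(X\times Y)=\sum_\xi\rho^{|\xi|}\,\widehat{1_X}(\xi)\,\overline{\widehat{1_Y}(\xi)},$$

where $|\xi|$ counts nonzero entries. By Cauchy-Schwarz and Parseval, the absolute values of the coefficients sum to at most the square root of the uniform measure of $X\times Y$. Over at most $2^c$ disjoint rectangles, these square roots sum to at most $2^{c/2}$.

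By (B1) and Maclaurin's inequality,

$$|(\rho^l)^{[k]}(j)|\le\mathbf E\prod_{i\le l}\frac{1+z_i}2\le\Big(\frac{1+j/k}2\Big)^l.\tag{3}$$

Also $(\rho^l)'=1.5\,l\rho^{l-1}$, and $1.5\,l\,(0.8)^{l-1}\le6(0.9)^l$ for all $l\ge1$. Each of the three quantities is therefore at most

$$6\cdot2^{c/2}(0.9)^D\le6\cdot2^{c/2}e^{-4.2\Gamma}\le\delta/100,$$

where the last step uses $\Gamma\ge2$. □

**Lemma 6.** *Let $\theta\in[0,1]$, $|j-\theta k|\le1$ and $1\le m\le k$. The polynomial $P(u)=(u-\theta)^m$ satisfies $|P^{[k]}(j)|\le(5\sqrt{m/k})^m$.*

*Proof.* Subtract $\theta$ from each of $k$ bits containing $j$ ones, obtaining $v_1,\dots,v_k$. Then $|v_i|\le1$ and $|\sum_iv_i|\le1$. By (B1), $\binom kmP^{[k]}(j)$ is the coefficient of $\zeta^m$ in $\prod_i(1+v_i\zeta)$.

Since $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$, this product has modulus at most $e^{1+m/2}$ on the circle $|\zeta|=\sqrt{m/k}$. Cauchy's estimate and $\binom km\ge(k/m)^m$ give $|P^{[k]}(j)|\le e^{1+m/2}(m/k)^{m/2}$. Finally, $e^{1+m/2}\le5^m$. □

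Let $k_0=\lceil(5000\sigma)^2\rceil$, and note that $D\le41\sigma^2\le k_0$.

**Lemma 7.** *Consider a $c$-bit test with floor $\delta$. If $\theta\in[0.4,0.6]$, $k\ge k_0$ and $|j-\theta k|\le1$, then*

$$|\widetilde G^{[k]}(j)-G(\theta)|\le G(\theta)/8,\qquad|(\widetilde G')^{[k]}(j)|\le120\,\sigma G(\theta).$$

*Proof.* Write $\widetilde G(\theta+z)=\sum_{m\le D}b_mz^m$. For $|z|\le0.1$, Lemma 5 gives $|H(\theta+z)|\le\delta/100\le G(\theta)/100$. In particular, $|b_0-G(\theta)|\le G(\theta)/100$.

For $1\le m\le D$, the radius $\sqrt m/(70\sigma)$ is less than $0.1$. On the circle of this radius, Lemma 4 bounds $|\widetilde G(\theta+z)|$ by $1.01\,G(\theta)e^{0.31m}$. Cauchy's estimate yields

$$|b_m|\le G(\theta)\,(100\sigma/\sqrt m)^m.$$

Now apply Lemma 6 term by term, using $500\sigma/\sqrt k\le1/10$:

$$|\widetilde G^{[k]}(j)-b_0|\le G(\theta)\sum_{m\ge1}10^{-m}=G(\theta)/9,$$

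$$|(\widetilde G')^{[k]}(j)|\le100\,\sigma G(\theta)\sum_{m\ge1}\sqrt m\,10^{-(m-1)}\le120\,\sigma G(\theta).$$

Since $1/9+1/100<1/8$, both claims follow. □

**Lemma 8.** *If $n>k_0$ and $t=\lfloor n/2\rfloor$, every $c$-bit test satisfies*

$$|F(t+1)-F(t)|\le230\,\sigma\,(F(t)+\delta)/n.$$

*Proof.* Give the test floor $\delta$, and denote the resulting functions by $F_+$ and $G_+$. Put $\theta=t/n$. Lemmas 5 and 7, with $k=n$, give $F_+(t)\ge0.865\,G_+(\theta)$. With $k=n-1$ and (B3), they give

$$n\,|F_+(t+1)-F_+(t)|\le121\,\sigma G_+(\theta)\le140\,\sigma F_+(t).$$

Substitute $F_+=\delta+(1-\delta)F$ and use $1-\delta\ge1-1/e$. □

### 4.5 From Strings to Sets

The *profile* of $A,B\subseteq[U]$ is

$$\big(|A\cap B|,\ |A\setminus B|,\ |B\setminus A|,\ U-|A\cup B|\big).$$

A *swap* adds $\pm(1,-1,-1,1)$ to the profile. It preserves $|A|$ and $|B|$ and changes the union size by one. We can now state the main technical theorem, which makes no security assumption.

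**Theorem 1.** *Let a $c$-bit test accept with probability $p$ on a uniform pair of sets with a given profile, all of whose entries are at least the integer $M\ge1$. Let $p'$ be the corresponding probability after either swap.*

1. *If $p>0$, then $p-p'\le(384/M)\,p\ln(2^c/p)$.*
2. *If $M\ge10^8\sigma^2$, then $|p-p'|\le500\,\sigma(p+\delta)/M$.*
3. *If $M>M_0$, then $p\le e^\varepsilon p'+\delta$ and $p'\le e^\varepsilon p+\delta$.*

*Proof.* Encode strings $x,y\in\Sigma^n$ with $t$ agreements as the subsets $\{(i,x_i)\}_i$ and $\{(i,y_i)\}_i$ of $[n]\times\Sigma$. Their profile is

$$(t,\ n-t,\ n-t,\ n+t).\tag{4}$$

If Alice uses the complement of her set instead, the profile is

$$(n-t,\ n+t,\ t,\ n-t).\tag{5}$$

Increasing $t$ performs one swap in (4) and the opposite swap in (5). Choose the encoding that matches the desired swap.

For part 1, take $n=M$ and $t=0$. For part 2, take $n=\lfloor M/2\rfloor$ and $t=\lfloor n/2\rfloor$. In both cases every entry of the encoded profile is at most $M$. The parties can therefore add fixed elements to the four regions to reach the given profile. They then apply a shared uniform permutation of $[U]$ and run the test. This is a $c$-bit test on strings with $F(t)=p$ and $F(t+1)=p'$. Lemmas 2 and 8 give parts 1 and 2.

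For part 3, suppose first only that $M\ge M_0$. If $p\le\delta$, the first inequality is trivial. Otherwise part 1 or part 2, according to which term attains the minimum in $M_0$, gives

$$p'\ge(1-\varepsilon/2)p\ge e^{-\varepsilon}p.$$

When $M>M_0$, the swapped profile also has entries at least $M_0$, so the same argument applies in reverse. □

In particular, taking $L=1$, a $c$-bit protocol distinguishes two consecutive intersection sizes with advantage $O(\sqrt c/M)$ whenever $M\ge10^8(c+1)$.

## 5 Privacy Analysis

### 5.1 Finding $N_0$

Security enters through the following observation.

**Lemma 9.** *Let a protocol be $\eta$-secure for $f$. Suppose an event $E$ has probabilities $p,p'$ under input distributions supported on $f=v$ and $f=v'$, respectively, and that $p\le e^\varepsilon p'+\delta$. Then the observation laws $P,P'$ on any two inputs with values $v,v'$ satisfy $P(E)\le e^\varepsilon P'(E)+\delta+4\eta$.*

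*Proof.* Security gives $P(E)\le p+\eta$ and $p'\le P'(E)+\eta$. Also $1+e^\varepsilon<4$. □

**Theorem 2.** *Every protocol of cost $c$ that is $\eta$-secure for the union cardinality $N$ is $(\varepsilon,\delta+4\eta)$-differentially private on the inputs with $N_0\le N\le U-N_0$.*

*Proof.* Let two neighbours have cardinalities $N$ and $N'$. If $N=N'$, security suffices. Otherwise $|N-N'|=1$. Choose a profile whose last entry is $U-N$ and whose other entries are at least $\lfloor N/3\rfloor$. All entries exceed $M_0$, and one of the two swaps changes the union size to $N'$. For each event, apply Theorem 1(3) to its test, and then Lemma 9 in both directions. □

The theorem also applies to the output of an $r$-pass streaming algorithm with $s$ bits of memory, if that output is $\eta$-secure for the number of distinct elements. Passing the memory between Alice and Bob gives $c\le2rs$.

### 5.2 A Corrupted Data Party

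Consider two data parties, and let the observation be Bob's entire view, including his set, coins and keys. Call the protocol *$\eta$-secure against Bob* if it is $\eta$-secure for the statistic $(B,|A\cup B|)$.

**Theorem 3.** *Let a protocol of cost $c$ be $\eta$-secure against Bob. Run it after relabelling $[U]$ by a uniform public permutation $\pi$. For every $B$ with $|B|\ge2M_0+2$, Bob's view together with $\pi$ is $(\varepsilon,\delta+4\eta)$-differentially private in $A$, on the sets satisfying $|A\setminus B|>M_0$ and $|A\cup B|<U-M_0$.*

*Proof.* Fix $B$ and an event. Let $A$ have union size $N$ with $B$. Replace $A$ by a uniform set $A^*$ such that $(A^*,B)$ has profile

$$\big(\lfloor|B|/2\rfloor,\ N-|B|,\ \lceil|B|/2\rceil,\ U-N\big).$$

By security, applied for each $\pi$, this changes the probability of the event by at most $\eta$. A neighbour with the same union size is covered by security alone. A neighbour with a different union size can be replaced in the same way, using a swapped profile.

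The pair $(\pi A^*,\pi B)$ is uniform with its profile. Given this pair, $\pi$ is uniform among the permutations that map $B$ to $\pi B$. Bob can therefore sample $\pi$ from his own input, in the same way for both profiles. The event is thus a $c$-bit test on uniform pairs. Theorem 1(3) and the calculation in Lemma 9 finish the proof. □

This theorem does not protect a protocol whose secret hash key has leaked, since that protocol need not remain secure. It shows that once security against a data party is achieved, no noise is needed in the stated range.

### 5.3 Correlated Queries

Divide a stream into $T$ epochs, and let $\Delta_j$ be the number of elements first seen in epoch $j$. Two streams are neighbours if one is obtained by deleting all occurrences of one element from the other.

**Theorem 4.** *Let a one-pass algorithm use $c$ bits of memory, not counting its random coins, and release an output after each epoch. Suppose the sequence of outputs is $\eta$-secure for $(\Delta_1,\dots,\Delta_T)$. Then the whole sequence is $(\varepsilon,\delta+4\eta)$-differentially private on the streams with all $\Delta_j\ge N_0$ and $\sum_j\Delta_j\le U-N_0$.*

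*Proof.* Two neighbours differ by one in a single $\Delta_j$. Fill the other epochs with fixed disjoint sets of the required sizes. In epoch $j$, feed in $A$ and then $B$, both taken from the remaining universe. That universe has at least $\Delta_j+N_0$ elements, so we can choose the profile and the swap as in Theorem 2.

Alice runs the algorithm to the end of $A$ and sends its memory to Bob. With all coins shared, Bob can recompute the earlier outputs and produce the later ones. Every event concerning the sequence is therefore a $c$-bit test. Apply Theorem 1(3) and Lemma 9. □

FM sketches satisfy this security hypothesis with $\eta=0$, even when the same secret random hash functions are kept for all epochs. On the streams covered by the theorem, one can therefore release estimates of the number of new elements, a query that [1] excludes.

### 5.4 Other Statistics

Let $g$ be a nonconstant integer-valued function on a product of two finite alphabets, and let

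$$f(x,y)=\sum_{i=1}^Ug(x_i,y_i).$$

Alice holds $x$ and Bob holds $y$. Neighbours differ in one position $i$. After shifting and rescaling $g$, assume that the differences of its values have greatest common divisor $1$.

Put $r=\max g-\min g$. The *margin* of an input is $\min\{f-U\min g,\ U\max g-f\}$. Let $d\ge0$ be the greatest common divisor of all *mixed differences*

$$g(a^1,b^1)-g(a^1,b^0)-g(a^0,b^1)+g(a^0,b^0).$$

**Theorem 5.** *There is a constant $C_g$, depending only on $g$, for which the following hold.*

1. *If $d=1$, every protocol of cost $c$ that is $\eta$-secure for $f$ is $(\varepsilon,\delta+4\eta)$-differentially private on the inputs of margin at least $C_gM_0$.*
2. *If $d\ne1$, some deterministic $0$-secure protocol gives different outputs on two neighbours of margin at least $U/2-1$. Its cost is $\lceil\log_2d\rceil$ if $d\ge2$, and $O_g(\log U)$ if $d=0$.*

*Proof.* Suppose $d=1$. The set of mixed differences is closed under negation, so $1$ is a sum of $h$ of them, for some $h$ depending on $g$. The corresponding symbols satisfy, for bits $\alpha,\beta$,

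$$\sum_{l=1}^hg(a_l^\alpha,b_l^\beta)=e_0+e_1\alpha+e_2\beta+\alpha\beta$$

with constants $e_0,e_1,e_2$.

Let $M=M_0\big(c,\varepsilon/r,\delta/(3r)\big)+r+1$, which is $O_g(M_0)$. For $A,B\subseteq[4M]$ of size $2M$, encode the two membership bits of each element in $h$ positions as above. These $4Mh$ positions contribute $V+|A\cap B|-M$ to $f$, where $V$ is their contribution when $|A\cap B|=M$.

Let the two neighbours have values $v$ and $v+j$, where $0\le j\le r$. We need to fill the remaining $U'=U-4Mh$ positions so that they contribute $v-V$. By Nathanson's theorem [22], a finite set $S$ of integers whose differences have greatest common divisor $1$ has a constant $C_S$ with this property: every integer in

$$[\,U'\min S+C_S,\ U'\max S-C_S\,]$$

is a sum of $U'$ elements of $S$. Take $S$ to be the range of $g$. If the margin is at least $4Mhr+C_S$, then $U'\ge0$ and $v-V$ lies in this interval.

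The profile $(M+i,M-i,M-i,M+i)$ now produces the value $v+i$. Apply Theorem 1(3) to $j$ successive swaps, with parameters $\varepsilon/r$ and $\delta/(3r)$. The total multiplicative loss is at most $e^\varepsilon$, and the additive loss is at most $re^\varepsilon\delta/(3r)\le\delta$. Lemma 9 proves part 1.

For part 2, fix symbols $a^0,b^0$. Then

$$g(a,b)\equiv g(a,b^0)+g(a^0,b)-g(a^0,b^0)\pmod d,$$

where congruence modulo $0$ means equality. Alice sends $\sum_ig(x_i,b^0)$ modulo $d$, and Bob outputs $f$ modulo $d$. This output is a function of $f$, so it is $0$-secure.

Since $d\ne1$, two values of $g$ are incongruent modulo $d$. Put one or the other in the first position. Fill the remaining positions with maximizers and minimizers of $g$ in equal numbers, up to rounding. These two neighbours have the claimed margin and different outputs. □

Union size, intersection size and the inner product of vectors over $\{0,\dots,m\}$ have $d=1$. Binary Hamming distance has $d=2$, as does the second frequency moment, where $g(a,b)=(a+b)^2$.

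### 5.5 Simulation by Sampling

Lemma 7 also identifies the noise that a secure protocol must contain.

**Theorem 6.** *Let a protocol of cost $c$, with finitely many possible observations, be $\eta$-secure for the union cardinality. Let $k=k_0=O((c+L)L)$, $n\ge k$ and $U\ge3n$. There is a randomized map $K$, independent of the input, with the following property. On every input with $2.45n\le N\le2.55n$, the observation is within statistical distance $3\delta+\eta$ of $K(J)$, where $J\sim\mathrm{Hyp}(n,N-2n,k)$.*

*Proof.* Use encoding (5), whose union size is $2n+t$. Each event $E$ gives a test on strings, with functions $F_E$, $G_E$ and $\widetilde G_E$. Define

$$K_j(E)=\widetilde G_E^{[k]}(j).$$

By linearity, $K_j$ is a signed measure of total mass $1$.

Suppose $0.4\le j/k\le0.6$. Give the test for $E$ floor $\delta$, and apply Lemma 7 at $\theta=j/k$. We obtain $\delta+(1-\delta)K_j(E)\ge0$. Hence the negative part of $K_j$ has mass at most $2\delta$. Let $K(j)$ be drawn from the normalized positive part. This changes the mass of any event by at most $2\delta$.

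For other $j$, define $K(j)$ arbitrarily. By Lemma 5 and (3), we always have $|K_j(E)|\le2^{c/2}$.

Put $t=N-2n$, so that $0.45\le t/n\le0.55$. Hoeffding's inequality for sampling without replacement [23] gives $\Pr[|J/k-t/n|>0.05]\le2e^{-k/200}$. By (B2) and Lemma 5, $|F_E(t)-\mathbf E\,K_J(E)|\le\delta/100$. Therefore

$$\big|F_E(t)-\Pr[K(J)\in E]\big|\le\frac\delta{100}+2\delta+2(1+2^{c/2})e^{-k/200}\le3\delta.$$

Security adds at most $\eta$ when we return to the actual input. □

The map $K$ is not claimed to be efficiently computable.

## 6 Tightness of the Threshold

Particular protocols can be private far below $N_0$. A threshold that covers all protocols cannot be much smaller.

**Theorem 7.** *Let $8\le L\le c$ and $\delta\le(\varepsilon/15)^2$. Suppose every $0$-secure PDCE protocol of cost $c$, over every universe, is $(\varepsilon,\delta)$-differentially private for $N^*\le N\le U-N^*$. Then*

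$$N^*=\Omega\big(c+\sqrt{cL}/\varepsilon\big).$$

*Proof.* Let $m=2\lfloor c/2\rfloor\ge8$. If $U=m$, Alice can send her set and Bob can output $N$ exactly. The cardinalities $m/2$ and $m/2+1$ are then distinguishable, so $N^*>m/2-1$.

Let $y=\lfloor\sqrt{m\min(L,m)}/8\rfloor$. Then $1\le y\le m/8$ and $y=\Theta(\sqrt{cL})$. Put $N=\lfloor y/(2\varepsilon)\rfloor$. If $N<m$, the first bound already proves the claim.

Otherwise take $U=2N$. The parties share $m$ independent uniform elements of $[U]$, and Alice sends her membership bits for them. Bob outputs only the number $X$ of samples that lie in the union. This is $0$-secure.

Let $E$ be the event $X\ge m/2+y$. For a fair binomial with $m$ even and integer $0\le y\le m/8$, this event has probability at least $e^{-16y^2/m}/15$ [24, Proposition 7.3.2]. At cardinality $N$, its probability is therefore at least $\delta^{1/4}/15$.

On $E$, the likelihood ratio between cardinalities $N+1$ and $N$ is

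$$\Big(1-\frac1{N^2}\Big)^{m/2}\Big(\frac{N+1}{N-1}\Big)^{X-m/2}\ge e^{2y/N-m/N^2}\ge e^{y/N}\ge e^{2\varepsilon}.$$

Consequently,

$$\Pr\nolimits_{N+1}[E]-e^\varepsilon\Pr\nolimits_N[E]\ge\varepsilon\delta^{1/4}/15\ge\delta^{3/4}>\delta.$$

Thus $N^*>N-1=\Omega(\sqrt{cL}/\varepsilon)$. □

In this parameter range, Theorem 2 gives $N_0=O(\min\{c/\varepsilon,\ cL+\sqrt{cL}/\varepsilon\})$. The bounds match when $\varepsilon$ is constant or $\varepsilon\le1/\sqrt{cL}$. In between, they differ by a factor of at most $O(L)$, which we have not removed.

## 7 Conclusion and Future Work

The free differential privacy found in [1] is an instance of a general law. When the union and its complement are large enough compared with the communication, every secure cardinality protocol is differentially private. Among additive statistics over finite alphabets, the law fails exactly when the parties can compute a residue of the statistic from local sums.

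Three questions remain. The first is whether the term $(c+L)L$ in the threshold can be replaced by $c+L$. The second is whether $O(c+L)$ samples suffice in Theorem 6. The third is whether the constants can be reduced enough to certify a deployed protocol from its security proof and its message length alone.
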